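# Approximate Minimum Selection with Unreliable Comparisons in Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of one of the $k$ smallest of $n$ elements, with failure probability $q$, when each comparison is independently wrong with a fixed probability $p\in(0,\frac12)$. The elements arrive once, in random order, and at most $s$ of them can be stored. Let $L=\log\frac1q$ be large, assume $L^3\le k\le\frac34n$, and put $s^*=\log L/\log(\frac nk\log L)$. Constant memory suffices for the optimal $O(\frac nkL)$ *expected* comparisons of Leucci and Liu. We prove that it does not suffice in the *worst case*: for $s\le s^*/84$, every algorithm needs
$$\Omega\Big(\frac nk\,L\,\Big(\frac{\log L}{s}\Big)^2\Big)$$
comparisons. We match this bound for $3\le s\le s^*/84$ whenever $s$ is constant or $\frac nk\ge\log\log L+s^2/\log L$. For $\frac nk\ge\log^2L$, it follows that $\Theta(1+s^*)$ stored elements are needed to reach $O(\frac nkL)$ worst-case comparisons, and we show that this many are enough. For $k=\Theta(n)$, the $O(L\log L)$ worst-case bound of Leucci and Liu needs $\Omega(\sqrt{\log L})$ stored elements and can be attained with $O(\sqrt{\log L\log\log L})$.

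## 1 Introduction

Suppose that items leave a production line one at a time, and that an inspector with an imperfect instrument must set aside one of the best. The inspector may keep any amount of notes, but only a few items fit on the bench, and an item that has been shipped cannot be tested again. With a perfect instrument it is enough to keep the best item seen so far. *Does the size of the bench matter when comparisons can be wrong?*

We consider this question for the *fault-tolerant approximate minimum selection* problem FT-Min$(k)$ of Leucci and Liu [9], which asks for one of the $k$ smallest elements of a totally ordered set of size $n$. Write $L=\log\frac1q$, where $q$ is the allowed failure probability. Leucci and Liu proved that the expected number of comparisons is $\Theta(\frac nkL)$ when $k/n$ is bounded away from $1$. They also gave a knockout tournament that uses $O(\frac nkL+L\log L)$ comparisons in the worst case.

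Their two algorithms use memory differently. The first examines one candidate at a time. The second, even when played depth first, keeps about $\log L$ players waiting for an opponent. We show that no algorithm combines the memory of the first with the guarantee of the second, and we determine the trade-off for a wide range of parameters.

### 1.1 The Comparison Model

Each comparison returns the wrong result with probability $p$, independently of all other comparisons, including those of the same pair. The constant $p\in(0,\frac12)$ is known. In [9] the error probability is only required to be at most $p$. Our lower bound applies to that model as well, whereas our algorithms are analysed for error probability exactly $p$.

Memory is measured as in Assadi and Wang [1]. An algorithm has $s$ *registers*, each holding at most one element. The input arrives in uniformly random order, and a *load* puts the next element into a register, replacing its content. An element that leaves the registers is lost. Only stored elements can be compared or returned. Computation, randomness and all other memory are free. By *time* we mean the number of comparisons.

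An element is *small* if it is among the $k$ smallest, and *large* otherwise. We write $\log$ for binary logarithms. Throughout the paper, hidden constants may depend on $p$, the probability $q$ is below a sufficiently small constant, and
$$L^3\le k\le\tfrac34n,\qquad s^*=\frac{\log L}{\log(\frac nk\log L)} .$$

Our algorithms use two known subroutines.

**Theorem 1 ([4]).** *An element can be located in a sorted list of length $d$, with failure probability at most $\eta<\frac12$, in $O(\log\frac d\eta)$ worst-case time.*

**Theorem 2 ([1]).** *The minimum of a stream of $m$ elements can be found with probability at least $\frac{19}{20}$, using two registers and $O(m)$ worst-case time.*

### 1.2 Our Contributions

Our main result is that every algorithm with $s\le s^*/84$ registers needs
$$\Omega\big(\tfrac nkL(\log L/s)^2\big)$$
worst-case time (Theorem 3). The overhead multiplies the whole of $\frac nkL$, while in [9] it is an additive term. It disappears if comparisons are reliable, since a running minimum needs two registers. It also disappears if time is measured in expectation, where three registers suffice (Section 4).

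We complement this with three upper bounds.

| Registers | Worst-case time | |
|---|---|---|
| $3$ | $O(\frac nkL\log^2L)$ | Theorem 4 |
| $3\le s\le\frac{\log L}{\log\log L}$ | $O\big((\frac nk+\log\log L)\,L(\frac{\log L}s)^2+L\log L\big)$ | Theorem 5 |
| $h+2$, for $h\ge1$ | $O(\frac nkL+hL^{1+1/h})$ | Theorem 6 |

The first and third adapt algorithms from [6] and [9]. The second is new, and shows that the quadratic dependence on $s$ is correct.

For $\frac nk\ge\log^2L$ these bounds determine the complexity outside a constant-factor window of memory sizes. It is $\Theta(\frac nkL(\log L/s)^2)$ for $3\le s\le s^*/84$, and $\Theta(\frac nkL)$ for $s\ge3s^*+3$.

For $k=\Theta(n)$ the bounds are tight for constant $s\ge3$, and within a factor $O(\log\log L)$ for $3\le s\le\sqrt{\log L}$. For such $k$ and larger $s$ a wider gap remains. Our lower bound says nothing about algorithms that can revisit the input.

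The lower bound shows that an unlikely sequence of answers can make all stored elements look gradually worse. Either the algorithm keeps some of them, and has one register fewer for better elements, or it replaces all of them. In the first case we apply induction on the number of registers. In the second case every stored element is recent, so a few faults can hide the fact that all of them are large.

The matching algorithm keeps candidates of different ages and monitors the *gaps* between them. A single random element tests all the gaps at once.

### 1.3 Other Related Works

The closest work concerns finding a good coin in an infinite supply of biased coins. Grossman and Moshkovitz [6] proposed an algorithm with $O(L\log^2L)$ tosses, based on a rejection threshold that moves whenever the number of tosses doubles. Gong and Sellke [5] gave a full analysis of this approach and a matching lower bound. Huang, Liu and Rutschmann [7] applied the coin algorithm to approximate selection with unreliable comparisons.

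From [5] we take the idea of degrading the apparent quality of a candidate by a fixed Fisher distance per doubling. Their lower bound does not depend on memory, and it fails for comparisons, as the tournament of [9] shows. The reason is that a comparison between two candidates transfers evidence from one to the other. Our proof has to limit how much can be transferred with $s$ registers. Induction on the number of stored objects is familiar from pebbling arguments such as [3].

Selection with limited storage and reliable comparisons goes back to Munro and Paterson [10]. Assadi and Wang [1] showed that limited memory costs nothing asymptotically for finding the exact minimum with faults. Memory lower bounds for streaming bandits, such as [2, 8], concern the instance-dependent cost of identifying the best arm.

Finally, the first arXiv version of [9] considers a noisy oracle that reports whether an element is small. It asks whether comparisons can achieve the same worst-case time, $O(\frac nkL)$ for $q=\frac1n$. Theorem 3 gives a negative answer for one-pass algorithms with at most $s^*/84$ registers.

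### 1.4 Paper Organization

Section 2 contains three probabilistic lemmas. Section 3 proves the lower bound. Section 4 adapts the reduction of [9] to streams, and Sections 5 and 6 present the algorithms.

## 2 Preliminaries

We generate the random arrival order by giving the elements independent uniform *values* in $[0,1]$. The values determine the true order and are hidden from the algorithm.

**Lemma 1.** *With probability at least $1-\frac q2$, all elements of value at most $\frac k{2n}$ are small and all elements of value at least $\frac{5k}{4n}$ are large.*

*Proof.* By Chernoff bounds, at least $k$ values fall below $\frac k{2n}$ with probability at most $e^{-k/6}$. Fewer than $k$ fall below $\frac{5k}{4n}$ with probability at most $e^{-k/40}$. Since $k\ge L^3$, the sum is at most $\frac q2$. ∎

A *match of weight $w\ge1$* compares two elements $O(w)$ times and selects the one reported smaller by the majority. The number of repetitions is chosen so that the match is *faulty*, that is, selects the larger element, with probability at most $e^{-w}$.

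**Lemma 2.** *Consider a sequence of at most $M$ trials. Each has a weight $w$ determined by the past, and fails with conditional probability at most $e^{-w}$. With probability at least $1-e^{-M}$, the failed trials have total weight less than $2M$.*

*Proof.* Let $W$ be this total weight. Each trial multiplies $e^W$ by a factor of conditional expectation at most $2$. Hence $\Pr(W\ge2M)\le2^Me^{-2M}\le e^{-M}$. ∎

**Lemma 3.** *Consider $N$ trials, each of which increments at most one of $M$ counters. Let $c_r$ be the final value of counter $r$. Let $\bar c_r$ be the sum, over all trials, of the conditional probability given the past that the trial increments counter $r$. With probability at least $1-e^{-M}$,*
$$\sum_r|c_r-\bar c_r|\le2\sqrt{MN}.$$

*Proof.* Fix signs $\sigma_r\in\{-1,1\}$. Then $\sum_r\sigma_r(c_r-\bar c_r)$ is a sum of $N$ martingale differences, each confined to an interval of length $2$. By the Azuma–Hoeffding inequality it exceeds $2\sqrt{MN}$ with probability at most $e^{-2M}$. Take a union bound over the $2^M$ choices of signs. ∎

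## 3 Lower Bound

This section proves the following result.

**Theorem 3.** *Let $s\le s^*/84$. Every (possibly randomized) algorithm with $s$ registers that solves FT-Min$(k)$ with probability at least $1-q$ needs $\Omega\big(\frac nkL(\log L/s)^2\big)$ worst-case time.*

A *$j$-program* is a deterministic algorithm with $j$ initially empty registers, run on a stream of independent uniform values. Each of its *steps* is a load, a comparison, or idle. It may empty registers at no cost.

Fix a sufficiently large $T=2^\tau$, with $\tau$ an integer, and set
$$R=2^{\lceil2\tau/3\rceil},\qquad K=2^{\lfloor\tau/(12s)\rfloor},\qquad\varepsilon=\tau^3/K.$$
We assume $K\ge\tau^3$, so that $\varepsilon\le1$ and $s\le\tau$. For integers $0\le j\le s$ and $U\ge1$, define
$$N_j(U)=RK^{2j}2^U,\qquad\kappa_j(U)=C_0\,\frac{j^2}{U^2},\qquad\delta_j=(2T)^{j-s-1},$$
where $C_0=50000$.

The next lemma bounds from below the probability that a program ends with only very large values. The exponent has a charge of $\kappa_j(U)$ per load and a charge of $2j\varepsilon$ per available step.

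**Lemma 4.** *Let $N=N_j(U)\le T$, and consider a $j$-program with at most $N$ steps. Let $m$ be its number of loads, and let $G$ be the event that all values stored at the end are at least $1-\delta_j$. Then*
$$\mathbb E\big[e^{\kappa_j(U)m}\,\mathbf 1_G\big]\ge e^{-2j\varepsilon N}.$$

The proof is by induction on $j$. A $0$-program stores nothing, so the case $j=0$ holds. From now on fix $j\ge1$ and $U$, assume Lemma 4 for $j-1$, and abbreviate
$$N=N_j(U),\quad\kappa=\kappa_j(U),\quad\delta=\delta_{j-1},\quad M=N/K.$$
Note that $\delta\le(2T)^{-2}$, $\ln\frac1\delta=O(\tau^2)$ and $U\le\tau$.

### 3.1 A Drifting Stream

We first define a stream in which an upper class of elements becomes gradually rarer. Let
$$w=\max\{1,\lfloor U/\sqrt j\rfloor\},\qquad\alpha=\frac\pi{2w}\le\frac{\pi\sqrt j}U .$$
The *stage* $i(r)$ of the $r$-th load is the least $i\in\{0,\dots,w-1\}$ with $r\ge M2^{-i}$, or $w$ if there is no such $i$. Stages thus count down from $w$ to $0$. Put
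$$g_i=\sin^2(i\alpha)\quad(0\le i\le w),\qquad\gamma_i=\sin^2\big((i+\tfrac12)\alpha\big)\quad(0\le i<w).$$

Let $\omega_1,\dots,\omega_N$ be independent bits with $\Pr(\omega_r=1)=g_{i(r)}$. All bits of stage $w$ are $1$, and all bits of stage $0$ are $0$. Writing $b_g(1)=g$ and $b_g(0)=1-g$, define
$$A(m)=\sum_{r\le m:\ \omega_r=0}\kappa_{j-1}(U-i(r)),\qquad
\ell_\gamma(m)=\sum_{r\le m}\ln\frac{b_{g_{i(r)}}(\omega_r)}{b_\gamma(\omega_r)}.$$
The first quantity will be the cost of applying the induction hypothesis to the elements with bit $0$. The second is the cost of explaining the drifting bits by a fixed probability $\gamma$.

**Lemma 5.** *With probability at least $\frac34$, the following hold for all $1\le m\le N$:*

1. $A(m)\le(1-\frac1j)\kappa m+R$;
2. *if $i(m)=I<w$, then* $\ell_{\gamma_I}(m)\le\frac1j\kappa m+R$.

*Proof.* We first prove both bounds in expectation, without the term $R$.

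For $0\le i<w$ we have $i/U\le\sin(i\alpha)/\sqrt j$. This is clear for $i=0$. Otherwise $w\ge2$, so $w\le U/\sqrt j$, and $\sin(i\alpha)\ge i/w$. By Cauchy–Schwarz,
$$\sqrt{1-1/j}\,\cos(i\alpha)\le1-\frac{\sin(i\alpha)}{\sqrt j}\le1-\frac iU .$$
The expected contribution to $A(m)$ of a load of stage $i<w$ is therefore
$$\cos^2(i\alpha)\,\frac{C_0(j-1)^2}{(U-i)^2}\le\frac{C_0\,j(j-1)}{U^2}=\Big(1-\frac1j\Big)\kappa .$$
Loads of stage $w$ contribute nothing.

For the second bound let $\psi=(I+\frac12)\alpha$. Since $\alpha\le2\psi\le\pi-\alpha$, we have $\sin2\psi\ge\alpha/2$. Consider a load of stage $I+d$, and put $x=|d-\frac12|\alpha$. The identity $\sin^2\varphi-\sin^2\psi=\sin(\varphi-\psi)\sin(\varphi+\psi)$ gives
$$|g_{I+d}-\gamma_I|\le x(\sin2\psi+x).$$
The expected contribution of this load to $\ell_{\gamma_I}(m)$ is a Kullback–Leibler divergence. It is at most the corresponding $\chi^2$-divergence,
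$$\frac{(g_{I+d}-\gamma_I)^2}{\gamma_I(1-\gamma_I)}=\frac{4(g_{I+d}-\gamma_I)^2}{\sin^22\psi}\le4x^2\Big(1+\frac{2x}\alpha\Big)^2 .$$
This is at most $4\alpha^2$ for $d=0$, and at most $16d^4\alpha^2$ for $d\ge1$. Since $m\ge M2^{-I}$, at most $2^{1-d}m$ loads have stage $I+d$ when $d\ge1$. Using $\sum_{d\ge1}d^42^{-d}=150$, we obtain
$$\mathbb E[\ell_{\gamma_I}(m)]\le4804\,\alpha^2m\le\frac{C_0\,jm}{U^2}=\frac{\kappa m}j .$$

By Kolmogorov's inequality, with probability at least $\frac34$ all partial sums of $\omega_r-g_{i(r)}$ have absolute value at most $\sqrt T$. In that case the number of ones in any interval is within $2\sqrt T$ of its mean.

Stages $0$ and $w$ are deterministic. Each other stage contributes to $A(m)$ and to $\ell_{\gamma_I}(m)$ an affine function of its number of ones. The slopes are $O(\tau^2)$, because $j\le\tau$ and all probabilities involved are at least $(2w)^{-2}$. Both quantities are therefore within $O(\tau^3\sqrt T)\le R$ of their means. ∎

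We call $\omega$ *typical* if it satisfies Lemma 5.

### 3.2 Filling the Registers with Large Elements

Let $m_\sigma$ be the number of loads in the first $\sigma$ steps of a program. Let $z_\sigma$ be the least value stored after step $\sigma$, or $1$ if nothing is stored.

**Lemma 6.** *Every $j$-program with exactly $t$ steps, $1\le t\le N$, satisfies at least one of the following:*

*(a)* $\ \mathbb E\big[e^{\kappa m_t}\mathbf 1\{z_t\ge(1-\delta)^{t+1}\}\big]\ge e^{-(2j-2)\varepsilon t-\varepsilon N}$;

*(b)* $\ \mathbb E\big[e^{\kappa m_\sigma}\mathbf 1\{z_\sigma\ge1-\delta\}\big]\ge2e^{-(2j-1)\varepsilon\sigma}$ *for some fixed $\sigma\in\{1,\dots,t\}$.*

*Proof.* We run the program on the drifting stream, apply the induction hypothesis there, and transfer the result to a real stream.

**The simulation.** A step belongs to the stage of the latest load up to and including it, or to stage $w$ if there is none. Divide the steps of each stage $i<w$ into consecutive *blocks* of nominal length
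$$B_i=N_{j-1}(U-i)=M2^{-i}/K .$$
The last block of a stage may be shorter. Number all blocks $0,1,\dots$ chronologically. Note that $U-i\ge1$ and $R\le B_i\le M$.

Call the $r$-th loaded element *upper* if $\omega_r=1$ and *lower* otherwise. Give each element an independent uniform *key* in $[0,1]$, and order the elements as follows:

- Every upper element is larger than every lower element.
- A lower element is larger than all lower elements loaded in later blocks.
- All remaining pairs are ordered by their keys.

Comparisons follow this order, with independent faults of probability $p$. The simulation *overflows*, and stops, as soon as a load leaves all $j$ registers holding lower elements of the current block. Otherwise it stops after step $t$.

**Applying the induction hypothesis.** Let $H_a$ be the event that block $a$ ends in an overflow, or that all its lower elements still stored at its end have keys at least $1-\delta$.

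Suppose block $a$ has stage $i$. Fix $\omega$, the history before the block, and the keys of all upper elements. Also fix an independent sequence of faults to be used for all comparisons except those between two lower elements of block $a$. The answers to all those other comparisons are now determined.

What remains of the block is a $(j-1)$-program with at most $B_i$ steps, whose values are the keys of the block's lower elements. In place of a load that would overflow, this program empties its registers and stops. If $m'$ is the number of lower elements loaded in the block, Lemma 4 for $j-1$ gives
$$\mathbb E_{\rm sim}\Big[\mathbf 1_{H_a}\,e^{\kappa_{j-1}(U-i)m'+(2j-2)\varepsilon B_i}\ \Big|\ \omega,\text{ history before block }a\Big]\ge1 .$$

Let $H$ be the event that $H_a$ holds for all blocks that occur. Let $\Sigma$ be the sum of their nominal lengths, and let $m$ be the total number of loads. Multiplying over the blocks, by successive conditioning, and using Lemma 5, we find that
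$$Z=\mathbf 1_H\,\mathbf 1\{\omega\text{ is typical}\}\,e^{A(m)+(2j-2)\varepsilon\Sigma}$$
satisfies $\mathbb E_{\rm sim}[Z]\ge\frac34$.

The *outcome* of the simulation is either "no overflow" or "overflow at step $\sigma$ in stage $I$", with $I<w$. There are at most $1+tw\le\frac34T^2$ outcomes. Hence some outcome $O$ satisfies
$$\mathbb E_{\rm sim}[Z\,\mathbf 1_O]\ge T^{-2}.\tag{1}$$

**Changing the measure.** For $\gamma\in(0,1)$, map each simulated history to a real history with the same answers and the following values. An upper element with key $u$ gets value $1-\gamma+\gamma u$. A lower element of block $a$ with key $u$ gets value $(1-\gamma)(1-\delta)^au$. This map is injective, since the answers determine the blocks and the values then determine the bits and keys.

On $H$, a lower element that outlives its block $a$ has value at least $(1-\gamma)(1-\delta)^{a+1}$. It is thus larger than all lower elements of later blocks. So every comparison performed has the same correct answer in both histories, and the answers have the same likelihood in both.

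Consequently, on $H$, the density of the real history relative to the simulated one is
$$e^{-\ell_\gamma(m)}\prod_{x\text{ lower}}(1-\delta)^{\text{block of }x}\ \ge\ e^{-\ell_\gamma(m)}(1-T^2\delta)\ \ge\ \tfrac12e^{-\ell_\gamma(m)}.\tag{2}$$

**Case 1: $O$ is "no overflow".** Take $\gamma=\delta$. At most $M$ elements are upper, so $\ell_\delta(m)\le M\ln\frac1\delta+1$. Each stage has at most one short block, so $\Sigma\le t+2B_0$. Block numbers are at most $t-1$, so histories in $H\cap O$ are mapped to histories with $z_t\ge(1-\delta)^{t+1}$.

By (1), (2) and Lemma 5, the expectation in (a) is at least
$$\tfrac12T^{-2}\exp\Big(-R-M\ln\tfrac1\delta-1-(2j-2)\varepsilon(t+2B_0)\Big)\ge e^{-(2j-2)\varepsilon t-O(\tau^2M)} .$$
Since $\varepsilon N=\tau^3M$, statement (a) follows.

**Case 2: $O$ is an overflow at step $\sigma$ in stage $I$.** Take $\gamma=\gamma_I$. Here $\sigma\ge M2^{-I}=KB_I$ and $\Sigma\le\sigma+2B_I$.

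Let $Y$ be the event that every element stored after step $\sigma$ was loaded during the last $B_I$ of those $\sigma$ steps. Histories in $O$ are mapped into $Y$. For typical $\omega$ we have $\kappa m-\ell_{\gamma_I}(m)\ge A(m)-2R$. So (1) and (2) give
$$\mathbb E\big[e^{\kappa m_\sigma}\mathbf 1_Y\big]\ge\tfrac12T^{-2}\,e^{-2R-(2j-2)\varepsilon(\sigma+2B_I)}.\tag{3}$$

Both $Y$ and $m_\sigma$ are determined by the answers received in the first $\sigma$ steps. Fix an answer sequence $\mathbf a$ for which $Y$ holds. Let $\Lambda(x,y)$ be its likelihood when the elements stored after step $\sigma$ have values $x$ and the other loaded elements have values $y$.

At most $B_I$ comparisons involve the stored elements. Hence $\Lambda(x',y)\ge p^{B_I}\Lambda(x,y)$ for all $x,x',y$. Integrating over all $x$ and $y$, and over all $x'$ with coordinates in $[1-\delta,1]$, yields
$$\Pr(\mathbf a\text{ and }z_\sigma\ge1-\delta)\ge\delta^jp^{B_I}\Pr(\mathbf a).$$

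We have $j\ln\frac1\delta=O(\tau^3)$ and $R\le B_I$. Together with (3), this shows that the expectation in (b) is at least $2e^{-(2j-2)\varepsilon\sigma-O(\tau B_I)}$. Since $\varepsilon\sigma\ge\tau^3B_I$, statement (b) follows. ∎

*Proof of Lemma 4.* We show by induction on $t\le N$ that every $j$-program with exactly $t$ steps satisfies
$$\mathbb E\big[e^{\kappa m_t}\mathbf 1\{z_t\ge(1-\delta)^{t+1}\}\big]\ge e^{-(2j-1)\varepsilon t-\varepsilon N}.\tag{4}$$
This is clear for $t=0$, and also when Lemma 6(a) holds. So suppose that Lemma 6(b) holds.

Condition on a history of the first $\sigma$ steps with $z_\sigma\ge1-\delta$. Condition also on the next $t-\sigma$ values of the stream being below $1-\delta$. This event is independent of the history and has probability at least $\frac12$. The new values, divided by $1-\delta$, are then independent and uniform, and every old stored element is larger than every new one.

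Fix the faults of comparisons involving old elements, so that these comparisons become idle steps. What remains is a $j$-program with $t-\sigma$ steps. Apply (4) to it. On the event in (4), all values stored at the end are at least
$$(1-\delta)(1-\delta)^{t-\sigma+1}\ge(1-\delta)^{t+1}.$$
The left side of (4) for the whole program is therefore at least
$$2e^{-(2j-1)\varepsilon\sigma}\cdot\tfrac12\cdot e^{-(2j-1)\varepsilon(t-\sigma)-\varepsilon N},$$
which proves (4).

Finally, pad the given program to exactly $N$ steps, and observe that $(1-\delta)^{N+1}\ge1-2T\delta=1-\delta_j$. ∎

*Proof of Theorem 3.* Let $Q$ be the worst-case time of the algorithm. The hypothesis on $s$ says that
$$\big(\tfrac nk\log L\big)^{84s}\le L .$$
We may thus assume $Q\le L^2$, since otherwise the claimed bound holds.

Let $T=2^\tau$ be the least power of two that is at least $\max\{3Q+1,L\}$. Then $\log L\le\tau\le3\log L$, and
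$$K\ge\tfrac12L^{1/(12s)}\ge\tfrac12\big(\tfrac nk\log L\big)^7\ge\tfrac nk\tau^6 .$$
In particular $\varepsilon\le\frac kn\tau^{-3}$. The integer $U=\tau-\log R-2s\log K$ is at least $\tau/7$, and $N_s(U)=T$.

Fix the random choices of the algorithm. Postpone each load until the element is first compared or returned, and omit it if this never happens. As the values are independent and identically distributed, this preserves the distribution of the returned value. The algorithm now makes at most $3Q+1\le T$ steps.

Let $\beta=\frac{4k}{3n}\le1$. Condition on the positions and values of those among the first $T$ elements whose value is at least $\beta$, and on the faults of comparisons involving them. What remains is an $s$-program on the other values, divided by $\beta$. By Markov's inequality, with probability at least $\frac12$ there are at most $2\beta T$ such values, and then this program makes at most $2\beta T$ loads.

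On the event $G$ of Lemma 4, the returned value is at least $\beta(1-\frac1{2T})\ge\frac{5k}{4n}$. Using Lemma 1, we conclude that
$$\tfrac32q\ \ge\ \Pr\Big(\text{returned value}\ge\tfrac{5k}{4n}\Big)\ \ge\ \tfrac12e^{-2\beta T\kappa_s(U)-2s\varepsilon T}\ \ge\ \tfrac12\exp\Big(-O\Big(\frac kn\cdot\frac{s^2}{\tau^2}\cdot T\Big)\Big).$$
Thus $T=\Omega(\frac nkL(\log L/s)^2)$. Since $\log L/s\ge84\log\log L$, this gives $T>2L$. Hence $T\le2(3Q+1)$, and the theorem follows. ∎

## 4 Reduction

Leucci and Liu [9] replace the input by minima of random groups of $\Theta(n/k)$ elements. We do the same, but produce these minima on demand.

To *draw a sample*, run the algorithm of Theorem 2 on the next $\lceil6n/k\rceil$ elements. The values of successive samples are independent and have a common continuous distribution function $\Phi$. The *quantile* of a sample of value $v$ is $\Phi(v)$. Quantiles are independent and uniform in $[0,1]$, and almost surely they are ordered like the values.

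**Lemma 7.** *Suppose an algorithm draws $O(L^2)$ samples and, with probability at least $1-\frac q2$, returns one of quantile at most $\frac34$. Then it solves FT-Min$(k)$ with probability at least $1-q$. Each sample takes $O(n/k)$ time and two free registers.*

*Proof.* The stream is long enough because $k\ge L^3$. A group contains a value below $\frac k{2n}$ with probability at least $1-e^{-3}$. Hence $\Phi(\frac k{2n})\ge1-e^{-3}-\frac1{20}>\frac34$. A sample of quantile at most $\frac34$ therefore has value below $\frac k{2n}$, and Lemma 1 applies. ∎

The expected-time algorithm of [9] tests one candidate at a time against random opponents. Fed with samples, and stopped after $O(L)$ candidates as in [9], it uses three registers and $O(\frac nkL)$ expected time. So Theorem 3 separates expected from worst-case time.

In the remaining sections we set $P=\lceil32\ln\frac8q\rceil=\Theta(L)$, so that $4e^{-P/32}\le\frac q2$.

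## 5 Solving FT-Min$(k)$ with Few Registers

Both algorithms of this section run for $P$ *rounds*. Round $t$ starts by drawing a sample, of quantile $\xi_t$, which may become a *candidate*. It then draws $b$ further samples, called *probes*, each of which is used for testing and discarded.

The *age* of a candidate is the number of rounds in which it has been present, including the current one. Its *phase* $i\ge0$ consists of the $2^i$ rounds in which its age is between $2^i$ and $2^{i+1}-1$. Completed phases have $i\le\log P$. If no candidate is left at the end, the algorithm returns a fresh sample.

### 5.1 One Candidate

We begin with the moving thresholds of [6, 5], for which Lemma 3 gives a short analysis.

The first sample of a round becomes the candidate if there is none. Each probe is compared once with the candidate. A candidate of quantile $x$ is reported smaller with probability $1-p-(1-2p)x$. Equating this expression with the frequency observed in phase $i$ gives an estimate $\hat x_i$. At the end of phase $i$, we dismiss the candidate if
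$$\hat x_i>\frac12+\frac i{8\log P}.$$
After round $P$ we return the current candidate.

**Theorem 4.** *FT-Min$(k)$ can be solved with probability at least $1-q$ using three registers and $O(\frac nkL\log^2L)$ worst-case time.*

*Proof.* Let $e_i=|\hat x_i-x|$, and let $\mathcal E$ be the sum of $2^ie_i$ over all completed phases of all candidates. There are at most $P$ phases. By Lemma 3, with probability at least $1-e^{-P}$,
$$\mathcal E\le\frac{2P}{(1-2p)\sqrt b}<\frac P{256\log P}$$
for a suitable $b=\Theta(\log^2P)$. By Hoeffding's inequality, with probability at least $1-e^{-P/32}$, at most $\frac78P$ rounds have $\xi_t>\frac14$.

Suppose both events hold and the returned quantile exceeds $\frac34$. Every candidate is then of one of four kinds.

1. It was dismissed after phase $0$ and has $x>\frac14$.
2. It was dismissed after phase $0$ and has $x\le\frac14$. Then $e_0>\frac14$.
3. It was dismissed after phase $i\ge1$. Then $e_{i-1}+e_i>1/(8\log P)$, and it lived fewer than $2^{i+1}$ rounds.
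4. It was returned, and its last completed phase was $i$. Then $e_i>\frac18$, and it lived fewer than $2^{i+2}$ rounds.

Candidates of the first kind account for at most $\frac78P$ rounds. The lifetime of any other candidate is at most $32\log P$ times its contribution to $\mathcal E$. Hence $P\le\frac78P+32\,\mathcal E\log P<P$, a contradiction. Lemma 7 completes the proof. ∎

### 5.2 Many Candidates

Let $1000\le s\le\log L/\log\log L$, and set
$$\Delta=\Big\lceil\frac{768\log P}s\Big\rceil,\qquad J=1+\Big\lfloor\frac{\log P}\Delta\Big\rfloor,\qquad D=384J,$$
$$\gamma=\frac1{64J},\qquad\eta=\frac1{1024\Delta},\qquad b=\frac3{\eta^2}.$$

The algorithm keeps a list $X_1,\dots,X_d$ of at most $D$ candidates, oldest first. Each candidate holds one sample, and keeps its age and records when that sample is replaced.

A candidate $X$ *absorbs* the younger ones as follows. While $X$ is not last in the list, the last two candidates play a match whose weight is $224$ times the age of the older of the two. The older one takes the winning sample, and the younger one is deleted.

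A round has four steps.

1. Draw a sample. If the list has fewer than $D$ candidates, append a new candidate holding this sample. Otherwise discard the sample and call the round *full*.
2. Let $y_1$ point to the sample of $X_1$. For $r=2,\dots,d$, let $y_r$ point to the winner of a match of weight $1/\eta+\ln D$ between $y_{r-1}$ and the sample of $X_r$. No sample is moved.
3. For each of $b$ probes $z$, use Theorem 1 with failure probability $\eta$ to find the first $r$ with $y_r<z$. If there is one, give a *credit* to $X_r$.
4. Scan the list from the oldest candidate, testing those that have just completed a phase. If $X$ has completed phase $i$, let $f_i$ be its number of credits in that phase divided by $b2^i$. *Dismiss* $X$, removing it alone from the list, if

   (A) $\ i\ge1$ and $f_i<(1-\frac1\Delta)f_{i-1}$, or

   (B) $\ \Delta$ divides $i$ and $f_i<\gamma$.

   Otherwise $X$ *passes*: it absorbs all younger candidates, and the scan ends.

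After round $P$, the oldest candidate absorbs the others and its sample is returned.

**Lemma 8.** *At most $2P/2^i$ candidates begin phase $i$, and at most $3P$ phases begin in total. The algorithm uses at most $s$ registers and $O\big(L\Delta^2(\frac nk+\log\log L)+L\log L\big)$ time.*

*Proof.* A candidate that passes phase $i$ deletes all younger candidates before they complete that phase. So the first $2^{i+1}-1$ rounds of the candidates that pass phase $i$ form disjoint intervals, and there are at most $P/2^i$ such candidates. As at most $P$ candidates are created, both counting claims follow.

The number of registers is $D+2\le386+\frac s2\le s$.

Steps 1 and 3 take $O(b(\frac nk+\log\frac D\eta))$ time per round, and $\log\frac D\eta=O(\log\log L)$. Step 2 takes $O(D\Delta+D\ln D)=O(\log L)$ time per round.

A candidate is the older player of an absorption match at most once after each phase it passes, and at most once more at the end of its life. Its ages in these matches add up to at most three times its lifetime. All lifetimes add up to at most $DP$, so absorptions take $O(DP)=O(L\log L)$ time. ∎

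The *ceiling* $c_X(t)$ of a candidate $X$ is the least quantile held by an older candidate during Step 3 of round $t$, or $1$ if there is none. If $X$ holds quantile $x$ at that time, its *gap* is
$$g_X(t)=\max\{0,c_X(t)-x\}.$$
This is the probability that a probe would be credited to $X$ if Steps 2 and 3 made no errors. The gaps of a round add up to at most $1$.

For a completed phase $i$ of a candidate, let $\mu_i$ be its average gap during the phase, and let $e_i=|f_i-\mu_i|$. Let $\mathcal E$ be the sum of $2^ie_i$ over all completed phases of all candidates. Let $F$ be the sum, over all faulty absorption matches, of the age of the older player.

**Lemma 9.** *With probability at least $1-\frac q2$,*
$$F\le\frac P{112},\qquad\mathcal E\le\frac P{128\Delta},\qquad\sum_{t=1}^P\max\{0,\tfrac34-\xi_t\}>\frac{3P}{16}.$$

*Proof.* Every absorption match deletes a candidate, so there are at most $P$ of them. By Lemma 2, $224F<2P$ with probability at least $1-e^{-P}$.

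Call a round *corrupt* if some match in Step 2 is faulty. This has conditional probability at most $e^{-1/\eta}$. By Lemma 2, fewer than $2\eta P$ rounds are corrupt with probability at least $1-e^{-P}$.

For a given probe, compare the vector of conditional probabilities of crediting each candidate with the vector of gaps. Their $\ell_1$-distance is at most $2$ in a corrupt round, and at most $2\eta$ otherwise. Apply Lemma 3 to the $bP$ probes, with $3P$ counters assigned to the phases in the order in which they begin. Except with further probability $e^{-P}$,
$$b\,\mathcal E\le2P\sqrt{3b}+2\eta bP+4\eta bP=8\eta bP,$$
which is the second bound.

The terms of the last sum are independent, lie in $[0,\frac34]$, and have mean $\frac9{32}$. By Hoeffding's inequality the third bound fails with probability at most $e^{-P/32}$. The total failure probability is at most $4e^{-P/32}\le\frac q2$. ∎

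**Lemma 10.** *If the bounds of Lemma 9 hold, the returned quantile is at most $\frac34$.*

*Proof.* The ceiling of a candidate $X$ never decreases during its life. Indeed, an older candidate can change its sample only in an absorption that deletes $X$.

Call a passed phase $i$ of $X$ *spoiled* if the absorption match that $X$ plays upon passing is faulty. The sum of $2^i$ over all spoiled phases is at most $F$. If a passed phase $i$ is not spoiled, the quantile of $X$ does not increase, so
$$g_X(t)\ge\mu_i\quad\text{throughout phase }i+1.\tag{5}$$

**Few rounds are full.** In a full round $t$, each of the $D$ candidates has passed phase $0$. By rules (A) and (B), its last completed phase $i$ satisfies
$$f_i\ge\gamma(1-1/\Delta)^{\Delta-1}\ge\gamma/3 .$$
By (5), $f_i\le g_X(t)+e_i+\mathbf 1\{\text{phase }i\text{ is spoiled}\}$. Sum this over the candidates. Since $D\gamma/3=2$ and the gaps add up to at most $1$,
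$$1\le\sum_X\big(e_i+\mathbf 1\{\text{phase }i\text{ is spoiled}\}\big).$$
A phase $i$ is the last completed phase of its candidate during at most $2^{i+1}$ rounds. Hence at most $2\mathcal E+2F$ rounds are full.

**Dismissed candidates cover a small area.** Suppose $X$ is dismissed after phase $i$ while holding quantile $x$. Its *region* is
$$\{(t,\theta):X\text{ is present in round }t,\ \ x\le\theta<c_X(t)\}.$$
We measure area by summing over $t$ and integrating over $\theta$. Phase $i$ makes up at least half of the life of $X$. During it, $X$ holds $x$ and has its highest ceilings. So the region has area at most $2\cdot2^i\mu_i$.

We bound the sum of $2^i\mu_i$ over three groups of dismissals.

- *Rule (B).* Here $\mu_i\le\gamma+e_i$, and there are $J$ possible values of $i$. By Lemma 8 the sum is at most $2PJ\gamma+\mathcal E=\frac P{32}+\mathcal E$.
- *Rule (A), with phase $i-1$ spoiled.* Since $\mu_i\le1$, the sum is at most $2F$.
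- *Rule (A), with phase $i-1$ not spoiled.* By (5), $\mu_{i-1}\le\mu_i$. Thus $\mu_i-e_i<(1-\frac1\Delta)(\mu_i+e_{i-1})$, which gives $\mu_i\le\Delta(e_i+e_{i-1})$. The sum is at most $2\Delta\mathcal E$.

All regions together have area at most $\frac P{16}+(4\Delta+2)\mathcal E+4F$.

**A wrong output requires a large area.** Call a round *tainted* if it lies in the life of the older player of a faulty absorption match, no later than that match. At most $F$ rounds are tainted.

Suppose the returned quantile exceeds $\frac34$. Take a round $t$ that is neither full nor tainted, and any $\theta$ with $\xi_t\le\theta\le\frac34$. Among the candidates present in round $t$, let $X$ be the oldest that holds a quantile at most $\theta$ at some moment from round $t$ on. It exists, since the candidate created in round $t$ qualifies. By the choice of $X$, we have $c_X(t)>\theta$.

From round $t$ on, every absorption match whose older player was present in round $t$ is correct. So once $X$ holds a quantile at most $\theta$, it continues to do so. It cannot be deleted in an absorption, because an older candidate would then receive such a quantile. Nor can it supply the output. Therefore $X$ is dismissed, and $(t,\theta)$ lies in its region.

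Adding the full rounds, the tainted rounds and the regions, we get
$$\sum_{t=1}^P\max\{0,\tfrac34-\xi_t\}\le\frac P{16}+(4\Delta+4)\mathcal E+7F\le\frac{3P}{16}.$$
This contradicts Lemma 9. ∎

Since $\Delta=\Theta(\log L/s)$, Lemmas 7–10 give the next theorem for $s\ge1000$. Theorem 4 covers the smaller values of $s$.

**Theorem 5.** *For $3\le s\le\log L/\log\log L$, FT-Min$(k)$ can be solved with probability at least $1-q$ using $s$ registers and worst-case time*
$$O\Big(\Big(\frac nk+\log\log L\Big)L\Big(\frac{\log L}s\Big)^2+L\log L\Big).$$

Comparing Theorems 4 and 5 with Theorem 3 yields two consequences.

**Corollary 1.** *Let $3\le s\le s^*/84$, and suppose that $s=O(1)$ or $\frac nk\ge\log\log L+s^2/\log L$. The worst-case complexity of FT-Min$(k)$ with $s$ registers and failure probability $q$ is $\Theta\big(\frac nkL(\log L/s)^2\big)$.*

**Corollary 2.** *For $k=\Theta(n)$ with $k\le\frac34n$, worst-case time $O(L\log L)$ requires $\Omega(\sqrt{\log L})$ registers, and is attained with $O(\sqrt{\log L\log\log L})$ registers.*

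## 6 Solving FT-Min$(k)$ in Optimal Worst-Case Time

It remains to show that, for $\frac nk\ge\log^2L$, the range of $s$ in Theorem 3 cannot be extended by more than a constant factor. For this we flatten the tournament of [9].

Fix an integer $h\ge1$, and let $d=\lceil P^{1/h}\rceil$. Take the first $P$ leaves of the complete $d$-ary tree of height $h$, together with their ancestors. Traverse this tree depth first, drawing a sample at each leaf.

An internal node first keeps the winner of its first child. The winner of each later child then plays a match against the sample currently kept, and replaces it if it wins. The weight of this match is four times the number of leaves below the node. We return the winner of the root.

**Theorem 6.** *For every integer $h\ge1$, FT-Min$(k)$ can be solved with probability at least $1-q$ using $h+2$ registers and $O(\frac nkL+hL^{1+1/h})$ worst-case time.*

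*Proof.* We need one register per level and two for drawing samples. The matches of one level have total weight at most $4dP$, which gives the time bound.

There are $P-1$ matches. By Lemma 2, with probability at least $1-e^{-P}$, fewer than $P/2$ leaves lie below a node with a faulty match. By Hoeffding's inequality, with probability at least $1-e^{-P/8}$, at least $P/2$ leaves have quantile at most $\frac34$. If both events hold, one of these leaves has only correct matches at its ancestors. The returned quantile is then at most $\frac34$, and Lemma 7 applies. ∎

**Corollary 3.** *As $q\to0$, worst-case time $O(\frac nkL)$ requires more than $s^*/84$ registers. If $\frac nk\ge\log^2L$, it is attained with at most $3s^*+3$ registers.*

*Proof.* For $s\le s^*/84$, Theorem 3 gives a lower bound of $\Omega(\frac nkL(\log\log L)^2)$.

If $\frac nk\ge\log^2L$, then $h=\lceil3s^*\rceil$ is at least $2\log L/\log\frac nk$. Hence $L^{1/h}\le\sqrt{n/k}$. Also $h=O(\log L)=O(\sqrt{n/k})$, so Theorem 6 gives time $O(\frac nkL)$. ∎
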